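# The limits of the Legendre transform in the calculation of the complexity for mixed p-spin models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Annibale, Cavagna, Giardina, Parisi and Trevigne expressed the supersymmetric complexity of the Sherrington-Kirkpatrick (SK) model as a Legendre transform of its static free energy, and suggested that this relation may hold in all mean-field glasses. We prove that the quenched Thouless-Anderson-Palmer (TAP) complexity obeys no such general rule. Up to a shift of the free energy and an arbitrarily small error, *every* continuous profile on a bounded interval is the complexity of a spherical mixed p-spin model with paramagnetic statics. This holds whether one counts all TAP solutions or only minima with extensive barriers. For Ising spins, we add to the SK model a p-spin term whose variance vanishes as $p\to\infty$. In this limit it creates, above the free energies of all the SK solutions, a complexity equal to the microcanonical SK entropy minus an adjustable constant.

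**Keywords:** Spin glasses, TAP equations, complexity

## I. INTRODUCTION

A mean-field glass can have exponentially many metastable states. Their entropy density at free energy density $f$ is the complexity $\Sigma(f)$. Since the work of Bray and Moore [3], it has usually been computed by counting solutions of the TAP equations [2]. This is hard at the quenched level, so one would like to obtain $\Sigma$ from a thermodynamic calculation.

Monasson [4] proposed to do so by a Legendre transform, and in the pure spherical model his result agrees with the direct count [5]. Annibale, Cavagna, Giardina, Parisi and Trevigne [1] extended the connection to any number of steps of replica symmetry breaking (RSB). On the Becchi-Rouet-Stora-Tyutin (BRST) symmetric saddle point of the SK model, they found that the $K$-step complexity is the Legendre transform of the $(K+1)$-step static free energy with respect to its largest breaking point. They suggested that the TAP and static approaches may be equivalent in any mean-field glass, and left open what happens far from the lower band edge.

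Some limitations are known. Replica calculations indicate that the BRST solution of the SK model is unstable above equilibrium [6], and that marginal states which break the supersymmetry dominate [7]. Such states also appear in mixed spherical models [8]. Boursier formulated the Legendre relation as a mathematical conjecture, and later corrected it, giving spherical examples whose *annealed* complexity exceeds the supersymmetric one [9]. Rigorous first and second moment results for spherical Hamiltonians can be found in [10,11]. None of these works determines which functions can occur as a quenched TAP complexity.

Here we show that essentially all of them can. The complexity need not be concave, and it may have any number of bands separated by empty gaps. All this happens in models where the static equations have only the paramagnetic solution, at every $K$. We also show that the complexity of the SK model is unstable under perturbations that the statics does not see.

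Several ingredients are borrowed. Interactions of high degree behave like a random energy model [12], and their strong effect on the mean number of critical points is visible in [10]. Truncating a second moment by an event which isolates a point is a device used by Huang and Sellke [13]. Improving a second moment bound by concentration goes back to Frieze [14]. The new observation is that, for a nearly scale-invariant mixture, a very small modulation of the coefficients changes the complexity through an invertible linear map.

In Section II we state the results. Section III contains the proofs for spherical models, and Section IV the proof for the SK model. In Section V we compare with the statics. Conclusions are drawn in Section VI.

## II. SAME STATICS, DIFFERENT COMPLEXITIES

A mixture is a finite sum $\xi(q)=\sum_p a_pq^p$ over even $p\ge2$, with $a_p\geq0$. Its Hamiltonian is

$$H(m)=\sum_p\sqrt{a_p}\,N^{(1-p)/2}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}m_{i_1}\cdots m_{i_p},$$

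with independent standard Gaussian couplings. The covariance is $N\xi(m\cdot m'/N)$. The temperature is absorbed in $\xi$, and the Gibbs weight is $e^H$.

With $q=|m|^2/N$, the TAP free energy is $F=-\Phi$, where

$$\Phi(m)=H(m)+\mathrm{Ent}(m)+\frac N2\left[\xi(1)-\xi(q)-(1-q)\xi'(q)\right].\tag{1}$$

For spherical spins, $\mathrm{Ent}(m)=\frac N2\log(1-q)$ on the ball $q<1$. For Ising spins, $\mathrm{Ent}(m)=\sum_i(\log2\cosh h_i-h_im_i)$ on $(-1,1)^N$, with $h_i=\tanh^{-1}m_i$.

We use two counts.

- $\mathcal N(I)$ is the number of stationary points $m\ne0$ with $F(m)/N\in I$.
- $\mathcal N_b(I)$ is the largest number of local minima of $F$, with $F(m)/N\in I$, that have disjoint closed neighbourhoods on whose boundaries $F\geq F(m)+bN$. Neighbourhoods and boundaries are relative to the domain of $F$.

Clearly $\mathcal N_b\le\mathcal N$. We write "whp" for "with probability tending to one as $N\to\infty$".

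**Theorem 1.** *Let $g:\mathbb R\to\mathbb R$ be continuous and equal to $-1$ outside a bounded interval. Let $0<\varepsilon<1$, and let $\delta>0$ be sufficiently small. There are a spherical model with $\xi(1)<\varepsilon$, a shift $f_*$ and $b>0$ such that, whp, for all $t\in\mathbb R$ the interval $I_t=f_*+[t-\delta,t+\delta]$ satisfies*

$$\mathcal N(I_t)\le e^{N(g(t)+\varepsilon)},\qquad\text{and}\qquad\mathcal N_b(I_t)\ge e^{N(g(t)-\varepsilon)}\quad\text{if }g(t)\ge\varepsilon .$$

In particular, there are no nonzero solutions where $g<-\varepsilon$.

The construction can be placed on top of any model. We write $\xi=\xi_0+\xi_1$ and $H=H_0+H_1$, with independent terms. Define

$$\varphi_0(r)=\lim_{N\to\infty}\frac1N\log\int e^{rH_0(\sigma)}d\sigma,\qquad S_0(E)=\inf_{r\in\mathbb R}\,[\varphi_0(r)-rE].\tag{2}$$

Here $d\sigma$ is the uniform probability on the sphere $|\sigma|^2=N$, or the counting measure on $\{\pm1\}^N$. The limit exists almost surely, is given by the Parisi formula, and is differentiable in $r$ [15]. By the Gärtner-Ellis theorem, the measure of $\{H_0/N\in I\}$ has exponential rate at most $\sup_IS_0$ for closed $I$, and at least $\sup_IS_0$ for open $I$. Thus $S_0$ is the microcanonical entropy. It is upper semicontinuous, and equals $-\infty$ outside a bounded interval.

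Consider a family of models and shifts $f_*$ depending on a large parameter. We say that it *has complexity $\Sigma$ on an open set $U$* if the following holds. Fix a compact interval $I\subset U$, an interior point $t$ of $I$, and $\varepsilon>0$. For every large enough value of the parameter there is $b>0$ such that, whp,

$$\mathcal N(f_*+I)\le e^{N(\max_I\Sigma+\varepsilon)},\qquad\text{and}\qquad\mathcal N_b(f_*+I)\ge e^{N(\Sigma(t)-\varepsilon)}\quad\text{if }\Sigma(t)>0.\tag{3}$$

**Theorem 2.** *Let $\xi_0$ be a spherical mixture, possibly zero, and let $G$ be a polynomial tending to $-\infty$ at $\pm\infty$. The mixtures $\xi_1$ of equation (5) have $\xi_1(1)\to0$ as $\Lambda\to\infty$. With $f_*=(\Lambda-\log\Lambda-1)/2$, the family $\xi_0+\xi_1$ has complexity*

$$\Sigma(t)=\max_E\,[G(t+E)+S_0(E)]\quad\text{on }\mathbb R.$$

*If $\xi_0=0$, then $\Sigma=G$, and for large $\Lambda$, whp, all nonzero solutions have $|F/N-f_*|$ bounded by a constant depending only on $G$.*

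**Theorem 3.** *Take Ising spins and $\xi_0=\beta^2q^2/2$, the SK model at any $\beta>0$. Fix $0<\omega<\log2$ and put*

$$\xi_1(q)=\frac{(\log p)^2}{8\omega p^2}\,q^p .$$

*As the even integer $p$ tends to infinity, the family $\xi_0+\xi_1$, with $f_*=0$, has complexity*

$$\Sigma(f)=S_0(-f)-\omega\quad\text{on }(-\log2,\infty).$$

*The unperturbed SK model has no TAP solution in this range.*

## III. THE QUENCHED CALCULATION FOR SPHERICAL MODELS

In the proofs, $o(1)$ vanishes when first $N\to\infty$ and then the parameter ($\Lambda$ or $p$) tends to infinity. Constants $C,c>0$ depend on neither. Constants $C_\Lambda$ and $C_p$ may depend on the parameter.

### A. The tools

Let a centred Gaussian process be indexed by a subset of a ball of radius $R$ in $\mathbb R^{3N}$. Suppose that its standard deviation is at most $s/\sqrt N$, and that its increments have standard deviation at most $\ell|x-x'|/\sqrt N$. Dudley's bound gives

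$$\mathbb E\sup|\cdot|\le Cs\sqrt{\log(2+\ell R/s)}.\tag{4}$$

By Gaussian concentration the same bound holds whp [16]. In particular, a pure term of degree $p$ is whp at most $CN\sqrt{a_p\log p}\;q^{p/2}$ in modulus on the whole ball. Also, whp,

$$|H_0|\le CN,\qquad|\nabla H_0|\le C\sqrt N,\qquad\|\nabla^2H_0\|\le C$$

on the ball, and likewise for $H_1$ with parameter-dependent constants. We always condition on a realization of $H_0$ which satisfies these bounds and the large deviation estimates following (2).

Upper bounds come from Markov's inequality and the Kac-Rice formula [17]. The latter gives the mean number of stationary points as the integral over $m$ of the density of $\nabla\Phi(m)$ at zero, multiplied by the conditional mean of $|\det\nabla^2\Phi(m)|$.

Lower bounds come from the next lemma.

**Lemma.** *Let $\xi_1(1)\le1$, and let $M,\rho>0$ be independent of $N$. Let $\mathcal S$ be a set with a finite measure $|\cdot|$ and a reflexive symmetric relation "near". For $u\in\mathcal S$, let $A_u^*\subset A_u$ be events determined by $H_1$, with $\mathbb P(A_u)=\alpha\ge e^{-MN}$ and $\mathbb P(A^*_u)\ge\alpha/2$. Assume that:*

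1. *if $u,u'$ are not near, then $A_u$ and $A_{u'}$ are determined by two jointly Gaussian vectors with maximal correlation at most $\rho$;*
2. *on $A^*_u$, the points $u'$ near $u$ at which $A^*_{u'}$ holds have measure at most $v$, where $2v\le|\mathcal S|\alpha$.*

*Then whp there is a realization $H_1'$ with $|H_1-H_1'|\le4N\sqrt{M\rho}$ on the ball, for which $A^*_u$ holds at $|\mathcal S|\alpha/4v$ or more points, no two of them near.*

*Proof.* Let $W$ be the measure of the set where $A_u^*$ holds. Then $\mathbb EW\ge|\mathcal S|\alpha/2\ge v$. For pairs which are not near, Gaussian hypercontractivity [16] gives $\mathbb P(A_u\cap A_{u'})\le\alpha^{2/(1+\rho)}\le\alpha^{2-2\rho}$. Hence

$$\mathbb EW^2\le v\,\mathbb EW+|\mathcal S|^2\alpha^{2-2\rho}\le5e^{2M\rho N}(\mathbb EW)^2 .$$

By the Paley-Zygmund inequality, $W\ge|\mathcal S|\alpha/4$ with probability at least $e^{-2M\rho N}/20$. On this event a greedy selection gives the required points.

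By Gaussian isoperimetry, the vector of couplings lies whp within distance $4\sqrt{M\rho N}$ of this event. By Cauchy-Schwarz, such a displacement changes $H_1$ by at most $4N\sqrt{M\rho}$. ∎

### B. The mixture

Let $\Gamma$ be a random variable with density $xe^{-x}$ on $(0,\infty)$. There is a unique polynomial $\psi$ such that

$$\mathbb E\,\psi(2t+\log\Gamma)=2G(t)-2t,$$

because averaging over translations preserves the leading term of a polynomial. Like $G$, it has even degree $n\geq2$ and a negative leading coefficient. For large $\Lambda$ we set

$$P=\frac{e^{\Lambda+1}}\Lambda,\qquad w(k)=1+\frac{\psi(\log k)}\Lambda,\qquad\xi_1(q)=\sum_{\substack{p\text{ even}\\P/\Lambda\le p\le P\Lambda}}\frac{2\,w(p/P)}{\Lambda p}\,q^p.\tag{5}$$

On $[1/\Lambda,\Lambda]$ we have $w=1+o(1)$. So the coefficients are positive, and $\xi_1(1)\le3\log\Lambda/\Lambda$. Note that $f_*=\frac12\log P-1$.

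We use the variables

$$z=P(1-q)=e^{-2t},\qquad\tilde\xi(z)=\xi_1(1-z/P),\qquad\kappa=(1-q)^2\xi_1''(q)=z^2\tilde\xi''(z).$$

The sum (5) is a Riemann sum of mesh $2/P$. For $0\le z\le\Lambda^4$ and $0\le j\le6$,

$$(-1)^j\tilde\xi^{(j)}(z)=\frac1\Lambda\int_{1/\Lambda}^\Lambda w(k)k^{j-1}e^{-kz}dk+O(\Lambda^C/P).\tag{6}$$

In particular,

$$\Lambda\kappa=\mathbb E\left[w(\Gamma/z);\ z/\Lambda\le\Gamma\le z\Lambda\right]+O(\Lambda^C/P).\tag{7}$$

For $z\ge\Lambda^2$, equation (5) gives directly $\kappa\le(z\Lambda)^2e^{-z/2\Lambda}\le1/(2\Lambda)$. Thus $\kappa\le2/\Lambda$ for all $q$.

For bounded $t$, the restriction on $\Gamma$ in (7) fails with probability $O(\Lambda^{-2})$. Uniformly for bounded $t$, and for $1\le j\le6$, we obtain

$$\Lambda(-1)^j\tilde\xi^{(j)}(z)=\frac{(j-1)!}{z^j}+o(1),\qquad\frac1\kappa=\Lambda-2G(t)+2t+o(1).\tag{8}$$

The mixture was chosen for the following consequence of (8):

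$$\frac12\left[\log\frac{\Lambda P}z-1-\frac1\kappa\right]=G(t)+o(1).\tag{9}$$

The left side will appear in both the upper and the lower bound.

### C. Counting all the solutions

The TAP equations read

$$\nabla H_1(m)=\mu m+y(m),\qquad\mu=\frac{1+\kappa}{1-q}.\tag{10}$$

The vector $y$ collects the terms due to $\xi_0$. It satisfies $|y|\le C\sqrt N$ and $\|\nabla y\|\le C$.

Fix a small constant $\delta_0$. For $q\le1-\delta_0$, the bound on pure terms shows that $H_1$ and $m\cdot\nabla H_1$ are $o(1)Nq$. In this region $F/N\le C$, which is far below $f_*$. If $\xi_0=0$ there is no nonzero solution here, since (10) requires $m\cdot\nabla H_1\ge Nq$. Equation (10) also forces $1-q\ge1/C_\Lambda$. It remains to study the compact shell $1/C_\Lambda\le1-q\le\delta_0$.

The gradient $\nabla H_1(m)$ has covariance $\xi_1'\,\mathrm{Id}+\xi_1''mm^T/N$. The range of degrees in (5) implies

$$\frac{q\xi_1''}{P\Lambda}\le\xi_1'\le\frac{2\Lambda}P\,q\xi_1''.\tag{11}$$

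Keeping only the radial term in the exponent, we bound the density at (10) by

$$(2\pi\xi_1')^{-N/2}\exp\left[-N\frac{(1+\kappa-C(1-q))^2}{2\kappa(1+2\Lambda/P)}\right].$$

For the determinant, take a basis whose first vector is parallel to $m$. The tangential block of $\nabla^2H_1$ is independent of $(H_1,\nabla H_1)$. It equals $\sqrt{\xi_1''}$ times a GOE matrix with off-diagonal variance $1/N$. The entries in the first row of $\nabla^2\Phi$ are conditionally Gaussian, with means and variances bounded by $C_\Lambda$.

Divide the first row and column by $N$. The length of each tangential row then has $L^{2N}$ norm at most $\mu+C\sqrt{\xi_1''}+C$, and that of the first row at most $C_\Lambda$. The inequalities of Hadamard and Hölder give, conditionally on (10),

$$\left(\mathbb E\,(\det\nabla^2\Phi)^2\right)^{1/2}\le C_\Lambda N^2\left(\mu+C\sqrt{\xi_1''}+C\right)^N.\tag{12}$$

Write $m=\sqrt{Nq}\,u$, and let $du$ be the uniform probability on unit vectors. Up to polynomial factors, $dm=(2\pi eq)^{N/2}dq\,du$. The mean number of solutions per unit $dq\,du$ is therefore at most $e^{N(\Theta+o(1))}$, where

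$$\Theta=\frac12\log\frac{eq}{(1-q)^2\xi_1'}+C(\sqrt\kappa+1-q)-\frac{(1+\kappa-C(1-q))^2}{2\kappa(1+2\Lambda/P)}.$$

We take $C\delta_0\le1/10$ and distinguish three regimes.

*(i) $\kappa\le1/(2\Lambda)$.* By (11),

$$\Theta\le\frac\Lambda2+\frac12\log\frac1\kappa+C-\frac{0.4}\kappa<-1 .$$

*(ii) $\kappa>1/(2\Lambda)$.* Then $z<\Lambda^2$, and the restriction in (7) holds with probability at least $1/3$. It follows that $c/\Lambda\le z\le C\Lambda$ and, by (6), that $-z\tilde\xi'(z)\ge c/\Lambda$.

The function $w(k)$ is negative only for $|\log k|\ge c\Lambda^{1/n}$, and $\log\Gamma$ has exponential tails. Removing the restriction in (7) thus gives

$$\Lambda\kappa\le1+\frac{2G(t)-2t+o(1)}\Lambda .$$

Since $1/(1+x)\ge1-x$ for $x>-1$, we get $1/\kappa\ge\Lambda-2G(t)+2t-o(1)$. Hence $\Theta\le G(t)+C$. Together with (i), this shows that whp every solution in the shell has $|t|\le T_0$, for a constant $T_0$.

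*(iii) $|t|\le T_0$.* Equations (8) and (9) give $\Theta=G(t)+o(1)$.

We now locate the free energy of the solutions in regime (iii). Given (10), $H_1(m)/N$ is Gaussian with variance at most $\xi_1(1)/N$ and mean

$$\frac{q\xi_1'\,(\mu+O(1))}{\xi_1'+q\xi_1''}=1+o(1).$$

A fixed deviation from this mean has an exponential cost which diverges with $\Lambda$, because $\xi_1(1)\to0$. By (12) and Cauchy-Schwarz, whp no solution has such a deviation. Put $E(u)=H_0(\sqrt Nu)/N$. From (1), all solutions in the shell satisfy

$$F(m)/N=f_*+t-E(u)+o(1).\tag{13}$$

Finally, split the range of $E(u)$ into finitely many short intervals. Bound the measure of the corresponding sets of $u$ by means of $S_0$, and integrate the intensity $e^{N(G(t)+o(1))}$. This gives the first inequality in (3). Equation (13) also gives the last assertion of Theorem 2.

### D. Constructing the minima

Fix $t_0$ and $E$ with $G(t_0)+S_0(E)>0$, and put $z_0=e^{-2t_0}$. We shall construct $e^{N(G(t_0)+S_0(E)-o(1))}$ minima with free energy density close to $f_*+t_0-E$.

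**Local coordinates.** For a unit vector $u$ and $\zeta\perp u$, set

$$m(z,\zeta)=\sqrt N\left(\sqrt{1-\frac{z+|\zeta|^2}P}\;u+\frac\zeta{\sqrt P}\right),\qquad X(z,\zeta)=\frac{H_1(m(z,\zeta))}N .$$

This point has $q=1-z/P$. We work on a box and on a large disc,

$$B_u=\{z_0/2\le z\le z_0,\ |\zeta|\le1\},\qquad D_u=\{z=z_0,\ |\zeta|^2\le2\Lambda^3\}.$$

There the covariance of $X$ is $\tilde\xi(d)/N$, with

$$d=\tfrac12\left(z+z'+|\zeta-\zeta'|^2\right)+O(\Lambda^C/P).\tag{14}$$

The error estimate also holds for derivatives of order at most six.

By (6) and (8), $X$ has variance $O(\log\Lambda/(\Lambda N))$. On $B_u$, its first and second derivatives in unit directions have variance $O(1/(\Lambda N))$. For each of these fields the ratio $\ell R/s$ in (4) is at most $\Lambda^C$. So the expected norms of $X$ in $C^2(B_u)$ and $C^0(D_u)$ are $O(\log\Lambda/\sqrt\Lambda)$. Here Hessians are measured in operator norm.

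**The events.** Let $Y=-\partial_zX(z_0,0)$ and $V=\nabla_\zeta X(z_0,0)$. They are independent, and

$$N\,\mathrm{Var}\,Y=\tfrac14\tilde\xi''(z_0)+O(\Lambda^C/P),\qquad N\,\mathrm{Cov}\,V=-\tilde\xi'(z_0)\,\mathrm{Id}.$$

With $\kappa$ evaluated at $z_0$, define

$$A_u=\left\{\Lambda^{-2}\le Y-\frac{1+\kappa}{2z_0}\le2\Lambda^{-2},\quad|V|\le\tau\right\},\qquad\tau=\Lambda^{-3}.$$

The Gaussian tail of $Y$ and the small ball probability of $V$ give

$$\frac1N\log\alpha=-\frac1{2\kappa}-1+\frac12\left[1+\log(\tau^2\Lambda z_0)\right]+o(1).\tag{15}$$

The residual field $X^\circ=X-\mathbb E[X\mid Y,V]$ is independent of $(Y,V)$. By Jensen's inequality its expected norms do not exceed those of $X$. Let $A^*_u$ be the event that $A_u$ holds and that $X^\circ$ has norm at most $\Lambda^{-1/3}$ in $C^2(B_u)$ and $C^0(D_u)$. Markov's inequality gives $\mathbb P(A_u^*)\ge\alpha/2$.

Let $d=(z+z_0+|\zeta|^2)/2$. On $A_u$, equation (14) gives, up to $O(\Lambda^C/P)$,

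$$\mathbb E[X\mid Y,V]=-\frac{2\tilde\xi'(d)}{\tilde\xi''(z_0)}\,Y+\frac{\tilde\xi'(d)}{\tilde\xi'(z_0)}\,V\cdot\zeta .$$

Using (8), we conclude that on $A_u^*$

$$X(z,\zeta)=\frac{2z_0}{z+z_0+|\zeta|^2}+o(1)\qquad\text{in }C^2(B_u)\text{ and in }C^0(D_u).\tag{16}$$

The convergence is uniform on the large disc because $-\tilde\xi'$ is positive and decreasing, and $\tau|\zeta|=o(1)$.

**Each event produces a minimum.** Let $\Phi_1$ be the functional (1) for $\xi_1$ alone. On $A_u^*$, uniformly in the box,

$$\frac{\Phi_1}N=\frac{2z_0}{z+z_0+|\zeta|^2}+\frac12\log\frac zP+o(1).\tag{17}$$

The explicit function on the right decreases with $|\zeta|$. At $\zeta=0$ its $z$-derivative is

$$\frac{(z-z_0)^2}{2z(z+z_0)^2}\ge0 .$$

So its unique maximum on $B_u$ is at $(z_0,0)$. Let $\phi$ be the exact value of $\Phi_1/N$ at this point. We have three estimates.

- On the faces $z=z_0/2$ and $|\zeta|=1$, equation (17) gives $\Phi_1/N\le\phi-c$.
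- On the face $z=z_0$, equation (16) makes $\Phi_1/N$ uniformly concave in a fixed neighbourhood of $\zeta=0$, and smaller than $\phi$ outside it. Since $|V|\le\tau$, we get $\Phi_1/N\le\phi+C\Lambda^{-6}$.
- At $(z_0,0)$ we have exactly $\partial_z\Phi_1/N=-Y+(1+\kappa)/(2z_0)\le-\Lambda^{-2}$. The second derivative is bounded. Hence some point with $\zeta=0$ and $z<z_0$ has $\Phi_1/N\ge\phi+c\Lambda^{-4}$.

The maximum of $\Phi_1/N$ on $B_u$ therefore exceeds its maximum on the boundary by $c\Lambda^{-4}$. By (17), it equals $-f_*-t_0+o(1)$.

**The number of boxes.** We apply the Lemma to $\mathcal S=\{u:|E(u)-E|<\delta'\}$, with $\delta'$ small and fixed. Its measure is at least $e^{N(S_0(E)-o(1))}$. Call $u,u'$ near if $|u\cdot u'|>1-\Lambda^3/P$.

The event $A_u$ is determined by $\nabla H_1(m)$ at $m=m(z_0,0)$. For $Q=u\cdot u'$, the two gradients have cross-covariance $\xi_1'(qQ)\,\mathrm{Id}+\xi_1''(qQ)m'm^T/N$. Each has covariance at least $\xi_1'(q)\,\mathrm{Id}$. If $u,u'$ are not near, their maximal correlation is thus at most

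$$(1+P\Lambda)\,|Q|^{P/\Lambda-2}\le e^{-\Lambda^2/2}=:\rho .$$

Now suppose that $A_u^*$ and $A^*_{u'}$ hold, with $u'$ near $u$. Since $H_1$ is even, we may assume $Q>0$, at the cost of a factor 2 in the measure. Then $u'$ corresponds to a point $(z_0,\zeta')$ of $D_u$.

The event $A^*_{u'}$ gives $X(z_0,\zeta')=1+o(1)$, so (16) forces $|\zeta'|=o(1)$. It also gives $|\nabla_\zeta X(z_0,\zeta')|\le(1+o(1))\tau$. In the ball $|\zeta|=o(1)$, the $\zeta$-Hessian of $X$ is $-\mathrm{Id}/z_0+o(1)$. The set of all such $\zeta'$ therefore has diameter at most $2\tau z_0(1+o(1))$. By the isodiametric inequality we can take

$$\frac1N\log v=\log\frac{\tau z_0}{\sqrt P}+o(1).$$

Subtracting this from (15) gives exactly the left side of (9). Thus $\alpha/v=e^{N(G(t_0)+o(1))}$, and the Lemma applies with $M=\Lambda$. It yields at least $e^{N(G(t_0)+S_0(E)-o(1))}$ boxes. They are disjoint, because each has angular radius $O(P^{-1/2})$.

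Passing from $H_1'$ to $H_1$ changes $\Phi_1/N$ by at most $4\sqrt{\Lambda\rho}$. Adding $\xi_0$ changes it on $B_u$ by the constant $E(u)$, up to $O(P^{-1/2})$. Both errors are negligible compared with $\Lambda^{-4}$. Every box therefore contains a minimum of $F$ with barrier at least $\Lambda^{-5}N$. Its free energy density is within $\delta'+o(1)$ of $f_*+t_0-E$. Taking $t_0=t+E$ with the maximizing $E$ completes the proof of Theorem 2. ∎

### E. A special case: an arbitrary profile

We prove Theorem 1. Suppose that $g=-1$ outside $[-R,R]$. Approximate $g$ by a polynomial on $[-R-2,R+2]$, and subtract $(t/(R+1))^{2j}$ with $j$ large. This gives a polynomial $G$ tending to $-\infty$, with $G\le g+\varepsilon/4$ everywhere and $G\ge g-\varepsilon/4$ on $[-R,R]$.

Let $\delta$ be so small that $g$ varies by at most $\varepsilon/4$ on intervals of length $4\delta$. Apply Theorem 2, with $\xi_0=0$ and accuracy $\varepsilon/4$, to the cells of a grid of mesh $\delta$. By its last assertion only finitely many cells are needed. Each interval $[t-\delta,t+\delta]$ contains one cell and is covered by three. The result follows for large $\Lambda$. ∎

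## IV. THE QUENCHED CALCULATION NEAR THE SK MODEL

We prove Theorem 3. Write $H_0=\frac\beta2m\cdot Jm$, where $J$ is a GOE matrix with $\|J\|\le3$. Put $L=\log p$ and $a=L^2/(8\omega p^2)$, so that $\xi_1=aq^p$. By (4), whp,

$$p\,|H_1(m)|\le CNL^{3/2}q^{p/2}.\tag{18}$$

The mechanism is that a corner $\sigma$ of the cube supports a TAP state when $pH_1(\sigma)/N$ exceeds about $L/2$. This has probability about $e^{-\omega N}$.

### A. Counting all the solutions

With $\Delta=(1-q)\xi''(q)\ge0$, the TAP equations are

$$\nabla H_1(m)=h+\Delta m-\beta Jm=:y.$$

Multiplying by $m$ gives

$$pH_1=h\cdot m+\Delta Nq-2H_0.\tag{19}$$

We use this to eliminate $H_0$ from (1). Since $\log\cosh h\ge\frac12h\tanh h$, every solution has

$$\Phi\ge N\log2-\tfrac p2|H_1|.$$

With $H_1=0$, this is the last assertion of the theorem. In the perturbed model, (18) shows that solutions with $1-q\ge p^{-1/2}$ have $F/N\le-\log2+o(1)$. They can be discarded.

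For the other solutions we use $h\tanh h\ge\log\cosh h$ and Jensen's inequality:

$$h\cdot m\ge-\frac N2\log(1-q).\tag{20}$$

Equations (18)–(20) first give $q^p\ge c/L$. Consequently

$$1-q\le\frac{2\log L}p,\qquad s:=\xi_1'(q)\ge\frac{cL}p,\qquad(1-o(1))\frac L2\le\lambda:=\frac{y\cdot m}{|m|^2}\le CL^{3/2}.\tag{21}$$

Moreover $|y|\le C_p\sqrt N$. Such a solution has $F/N=-H_0(\sigma)/N+o(1)$, where $\sigma=\mathrm{sign}(m)$. It suffices to show that, for each $\sigma$, the mean number of solutions obeying these bounds is at most $e^{-N(\omega-o(1))}$.

The radial variance of $\nabla H_1$ is $\xi_1'+q\xi_1''\le ap^2q$. The density of $\nabla H_1$ at $y$ is therefore at most

$$(2\pi s)^{-N/2}e^{-|y-\lambda m|^2/2s}\;e^{-N\lambda^2/(2ap^2)}.\tag{22}$$

By (21), the last factor is at most $e^{-N(\omega-o(1))}$.

Next write $-\nabla^2\Phi=D+Z+R$. Here $D=\mathrm{diag}(1/(1-m_i^2))$, and $Z$ is $\Delta-\beta J$ minus the tangential block of $\nabla^2H_1$. That block is a GOE matrix times $O(L)$, independent of the gradient. Since $\nabla^2H_1\,m=(p-1)y$, the remainder $R$ has rank at most two and norm at most $C_p$. The inequality $|\det(1+A+B)|\le\det(1+|A|)\det(1+|B|)$ [18] gives

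$$\mathbb E|\det\nabla^2\Phi|\le C_p\det D\;\mathbb Ee^{\|Z\|N(1-q)}\le e^{o(1)N}\det D .$$

As $\det D\,dm=dh$, it remains to integrate the first two factors of (22) over $h$.

Let $T=\{i:1-m_i^2>p^{-1/2}\}$. By (21), $|T|\le Np^{-1/3}$. Partition the domain according to the set $T$, the value of $\lambda-\Delta$ within $1/p$, and the value of $s$ within a factor $1+1/p$. There are $e^{o(1)N}$ pieces.

We have $y-\lambda m=h-[\beta Jm+(\lambda-\Delta)m]$. On each piece, the vector in brackets, restricted to $T^c$, differs from a fixed vector by a vector of squared length at most

$$CN\left[(1-q)+L^3p^{-1/2}(1-q)+p^{-2}\right]=o(1)\,sN.$$

The normalized Gaussian integral over the coordinates in $T^c$ is thus at most $e^{o(1)N}$. Each coordinate in $T$ ranges over an interval of length at most $L$, and contributes at most $L/\sqrt s\le p$. Since $p^{|T|}=e^{o(1)N}$, the claimed bound follows. Summing over $\sigma$ with the help of (2) proves the first inequality in (3).

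### B. Constructing the minima

Fix $E$ with $S_0(E)>\omega$, and a small $\delta'>0$. There are at least $e^{N(S_0(E)-o(1))}$ corners $\sigma^0$ with $|H_0(\sigma^0)/N-E|<\delta'$.

We first regularize them, as in Ekeland's variational principle. Replace $\sigma^0$ by a corner $\sigma$ which maximizes $H_0(\sigma)-\sqrt L\,|\sigma-\sigma^0|_1$. Since

$$H_0(\sigma)-H_0(\sigma^0)\le C\sqrt{N|\sigma-\sigma^0|_1},$$

this moves the corner by at most $CN/L$ in $\ell^1$ and changes its energy by $o(1)N$.

By the triangle inequality, $H_0(\sigma')\le H_0(\sigma)+\sqrt L\,|\sigma'-\sigma|_1$ for every corner $\sigma'$. Average this over independent spins $\sigma'_i$ with means $m_i$, and use $|J_{ii}|\le3$. We get

$$H_0(m)\le H_0(\sigma)+(\sqrt L+C)\,|m-\sigma|_1\qquad\text{on }[-1,1]^N.\tag{23}$$

From the new corners select greedily a set $\mathcal S$ whose mutual overlaps are at most $1-p^{-1/2}$ in modulus. Both steps lose a factor $e^{o(1)N}$, so $|\mathcal S|\ge e^{N(S_0(E)-o(1))}$.

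Put $\theta=1/(pL)$ and $B_\sigma=\{m\in[-1,1]^N:|m-\sigma|_1\le N\theta\}$. Its relative boundary is the convex slice $m\cdot\sigma=N(1-\theta)$. On this slice

$$H_1(m)=(1-\theta)^pH_1(\sigma)+H^\circ(m),$$

with $H^\circ$ independent of $H_1(\sigma)$.

At a point of the slice, the derivative of $H_1$ along a unit vector orthogonal to $\sigma$ has variance at most $ap+ap^2|m-\sigma|^2/N\le3ap$. Let $x$ be a standard Gaussian vector. The Sudakov-Fernique inequality gives, for maxima over the slice,

$$\mathbb E\max H^\circ=\mathbb E\max H_1\le\sqrt{3ap}\;\mathbb E\max x\cdot(m-\sigma)\le C\sqrt{apL}\,\theta N=o(1)\,\theta N .$$

The last inequality follows by splitting each $|x_i|$ at the level $2\sqrt L$. By concentration, $\max H^\circ\le\theta N$ whp.

Fix a small $\eta>0$. Let $A_\sigma$ be the event $pH_1(\sigma)/N\ge(1+2\eta)L/2$. Its probability is

$$\alpha=e^{-N(\omega(1+2\eta)^2+o(1))}.$$

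Let $A^*_\sigma$ require in addition that $\max H^\circ\le\theta N$.

Extend $\Phi$ continuously to the closed cube. On $A_\sigma^*$, we compare a point of the slice with $\sigma$, in units of $N\theta L/2$.

- $H_1$ decreases by at least $1+2\eta-o(1)$.
- The entropy increases by at most $1+o(1)$, by concavity of the binary entropy.
- $H_0$ increases by at most $o(1)$, by (23).
- The Onsager term is at most $CNL^2\theta^2$, which is $o(1)$ in these units.

Hence $\Phi\le\Phi(\sigma)-\eta N/(2p)$ on the slice.

Apply the Lemma with the counting measure, with "near" meaning "equal", and with $v=1$, $M=3$, $\rho=e^{-\sqrt p}$. Its error is negligible compared with $N/p$. Whp we obtain $|\mathcal S|\alpha/4$ disjoint sets $B_\sigma$ on whose slices $\Phi\le\Phi(\sigma)-\eta N/(4p)$.

The maximum of $\Phi$ on such a set is not on the slice. Nor is it on the boundary of the cube, where the entropy has an infinite inward derivative. It is therefore a TAP minimum with an extensive barrier, and its free energy density is within $\delta'+o(1)$ of $-E$. Since $\eta$ and $\delta'$ are arbitrary, Theorem 3 is proved. ∎

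## V. COMPARISON WITH THE STATIC FREE ENERGY

### A. Complexity against statics: the paramagnetic case

The prescription of [1] fixes the largest breaking point of the static functional and makes the functional stationary in the overlaps. We show that in the paramagnetic examples it has no nontrivial branch to work with.

**Proposition.** *Assume $\xi(1)<1/2$ for spherical spins, or $\xi'(1)<1$ for Ising spins. Then the static free energy equals its annealed value. Moreover, for any number of RSB steps and any breaking points in $[0,1]$, the stationarity equations for the overlaps have no solution with a positive overlap.*

*Proof.* In both cases $\xi(q)\le\xi(1)q^2$ with $\xi(1)<1/2$. The second moment of the partition function is then bounded by a constant times the square of its mean. Gaussian concentration gives the first claim.

Let $x(q)\in[0,1]$ be the order parameter, and let $q>0$ be one of its jumps. In the spherical case the Crisanti-Sommers equation [5] is

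$$\xi'(q)=\int_0^q\Big(\int_{q'}^1x\Big)^{-2}dq'\ \ge\ \frac q{1-q}.$$

But $p(1-q)q^{p-2}\le2$ for every $p\ge2$. So $(1-q)\xi'(q)\le2\xi(1)q<q$, a contradiction.

In the Ising case the equation can be written as $q=\int_0^q\xi''(q')\,\mathbb E\chi_{q'}^2\,dq'$. Here $\chi\in[0,1]$ is the second field derivative of the solution of the Parisi equation, evaluated along the associated diffusion [19]. Thus $q\le\xi'(q)\le\xi'(1)q<q$, again a contradiction. ∎

The Proposition covers the models of Theorem 1 with $\varepsilon\le1/2$. In these models Plefka's stability condition $\kappa<1$ holds everywhere with a wide margin, so it removes none of the solutions we count.

One might instead transform the exact potential $N^{-1}\log\sum_m e^{-rF(m)}$, where the sum runs over TAP solutions. Its Legendre-Fenchel transform is concave. Choose $g$ with two peaks of equal height and an empty gap between them. A concave function which is accurate at the peaks then predicts nearly the same complexity in the gap. The height is arbitrary, and so is the error.

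### B. Complexity against statics: the general case

Gaps are not peculiar to paramagnets. In Theorem 2 we have $S_0\le0$, $S_0(0)=0$, and $S_0=-\infty$ outside some interval $[-E_0,E_0]$. Hence

$$G(t)\le\Sigma(t)\le\max_{|E|\le E_0}G(t+E).$$

Take $G$ with many positive peaks, separated by long intervals where it is negative. It follows that *every spherical mixture, whatever its RSB structure, acquires any prescribed number of additional bands, separated by empty gaps, under a perturbation of arbitrarily small variance*. The static free energy changes by at most $\xi_1(1)/2$.

In Theorem 3 the static free energy converges to that of the SK model for every $\omega$, whereas the complexity depends on $\omega$.

The numbers of RSB steps also decouple. Take $\beta\le1/2$. Then the whole new band lies above $-\log2$, and by the Proposition the statics is paramagnetic for large $p$. Yet the point of the limiting complexity with slope $r$ is given, through (2), by the Parisi solution of the SK model at inverse temperature $r\beta$.

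The number of steps of that solution exceeds any given $K$ when $r$ is large [20]. Its entropy is positive, because the local fields have bounded mean square. So this point belongs to the band once $\omega$ is small. A complexity described by more than $K$ steps thus coexists with replica symmetric statics.

## VI. CONCLUSIONS

Up to translation and an arbitrarily small error, there is no restriction on the shape of the quenched TAP complexity of mixed spherical models. This is true both for all stationary points and for minima with extensive barriers. The Legendre relation of [1] therefore cannot be extended to the whole TAP spectrum of general mean-field glasses. Nor can it hold throughout a neighbourhood of the SK model.

The results have definite limits. The shift $f_*$ diverges and our bound on the barrier density vanishes as the accuracy improves. We do not show that minima outnumber saddles, which is the condition under which [1] expects the supersymmetric calculation to be controlled. The inflection point in (17) suggests instead that our states resemble the marginal states of [7,8]. Finally, nothing here contradicts the agreement with the statics at the lower band edge of the unperturbed SK model.

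It would be interesting to know which profiles remain possible when the free energy is kept within a fixed distance of its equilibrium value.
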